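# Variable Forgetting RLS Under Bounded ϕ-Mixing Excitation—A Sharp Moment Comparison

Claude

*Autonomous unpublished manuscript*

*Abstract*—**The RLS algorithm with a forgetting factor varying in $[\mu_0,\mu_1]\subset(0,1)$ is studied. There are $n$ parameters, the observation vectors are bounded, $L^2$-exciting and ϕ-mixing, and the output is corrupted by independent Gaussian white noise. It is first proven that, if the error has bounded $q$th moment for the constant factor $\mu_0$, then it has bounded moments of all orders below $q/n$ for every variable factor. The divisor $n$ is the best one valid for all intervals: for suitable data, alternating between two values close to 1 loses almost this much with respect to every constant factor. Finally, it is shown that for $n=2$ the constant factors giving an unbounded mean-square error can form any $G_\delta$ set bounded away from 1.**

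## I. Introduction

The stochastic theory of recursive least squares (RLS) is well developed for a constant forgetting factor. In applications, however, the factor is often varied, for instance as a function of the prediction error [2]. It is then natural to ask how much of the stability observed with constant factors survives.

In the *deterministic context*, convergence and robustness under variable forgetting follow from persistent excitation, see [3], [4]. In the *stochastic context*, Bittanti and Campi [1] considered ϕ-mixing data free of disturbances. They proved exponential mean-square convergence for variable factors ranging in any compact subinterval of $(0,1)$, and proposed to extend the analysis to noise and parameter variations.

Extensions for constant factors are given in [5]–[7], see also the survey [8]. They rest on moment bounds for the matrix $P(t)$ of the algorithm. In particular, [6] ties the tracking error to the $L^1$-boundedness of $P(t)$ and derives a range of feasible factors. Since $P(t)$ decreases when the factor increases, this approach suggests that stability is governed by a threshold, and that a variable factor is no worse than its lower bound. However, a large $P(t)$ need not produce a large error. For a fixed data matrix, indeed, the weighted least squares gain is bounded over all weights [9]. This note studies the error itself. Both suggestions turn out to be false, and each is replaced by a sharp statement.

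The algorithm is that of [1]:

$$\epsilon(t)=y(t)-\varphi(t)'\hat\vartheta(t-1),\qquad r(t)=\varphi(t)'P(t-1)\varphi(t) \tag{1a}$$

$$K(t)=\frac{P(t-1)\varphi(t)}{1+r(t)},\qquad \hat\vartheta(t)=\hat\vartheta(t-1)+K(t)\epsilon(t) \tag{1b}$$

$$P(t)=\mu(t)^{-1}[I-K(t)\varphi(t)']P(t-1) \tag{1c}$$

$$0<\mu_0\le\mu(t)\le\mu_1<1. \tag{1d}$$

Here $\varphi(t)\in\mathbb R^n$, and $\hat\vartheta(0)$ and $P(0)>0$ are deterministic. The data satisfy

$$y(t)=\varphi(t)'\vartheta^\circ+v(t),$$

where the $v(t)$ are independent $N(0,\sigma^2)$ variables, $\sigma>0$, independent of $\varphi(\cdot)$.

Section II shows that, for bounded observation vectors satisfying the hypotheses of [1], varying the factor divides the order of the bounded error moments by at most $n$. Section III shows that this divisor is optimal. Instability caused by switching is familiar for linear systems [10]. Here it occurs for two arbitrarily close values of the factor, although $P(t)$ stays between the matrices generated by those two values. The same example shows that, for $n\ge3$, the noise-free theorem of [1] cannot be made uniform in the starting time. Section IV characterizes the possible sets of destabilizing constant factors for $n=2$ and treats prediction error forgetting.

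## II. A Comparison Between Variable and Constant Forgetting

### A. The Moment Order

Let $\mathfrak F_i^j$ be the σ-algebra generated by $\varphi(i),\dots,\varphi(j)$, and put

$$\rho_m=\sup_i\ \sup_{A\in\mathfrak F_{i+m}^\infty}\operatorname{ess\,sup}\,|\Pr(A\mid\mathfrak F_1^i)-\Pr(A)|.$$

*Definition 1:* The process $\varphi(\cdot)$ is *admissible* if $\sum_m\rho_m^{1/2}<\infty$ and there are $a>0$ and $b$ such that $E[\varphi(t)\varphi(t)']\ge aI$ and $E\|\varphi(t)\|^4\le b$ for all $t$. It is *bounded* if $\|\varphi(t)\|$ never exceeds a deterministic constant. □

Admissibility is the hypothesis placed on $\varphi(\cdot)$ in [1].

*Definition 2:* Let $\tilde\vartheta(t)=\hat\vartheta(t)-\vartheta^\circ$. The *moment order* $q^*[\mu(\cdot)]$ is the supremum of the $q\ge0$ for which $\sup_tE\|\tilde\vartheta(t)\|^q<\infty$. □

We write $x\lesssim y$ if $x\le cy$ for a constant $c$, and $x\asymp y$ if also $y\lesssim x$. Constants may depend on fixed data, such as $n$, $\sigma$, the initial conditions, the forgetting rule, the exponents and the law of $\varphi(\cdot)$. They never depend on time, on the sample point, or on the individual words introduced in Section III.

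Set $w(t,i)=\mu(i)\cdots\mu(t-1)$, with $w(t,t)=1$. Let $X(1)=P(0)^{-1}+\varphi(1)\varphi(1)'$ and $X(i)=\varphi(i)\varphi(i)'$ for $i>1$. The matrix inversion lemma gives

$$R(t):=P(t-1)^{-1}+\varphi(t)\varphi(t)'=\sum_{i=1}^tw(t,i)X(i),\qquad K(t)=R(t)^{-1}\varphi(t).$$

With $F(t)=I-K(t)\varphi(t)'$, the error obeys $\tilde\vartheta(t)=F(t)\tilde\vartheta(t-1)+K(t)v(t)$. Its transition matrix is

$$\Phi(t,s)=F(t)\cdots F(s+1)=w(t,s)R(t)^{-1}R(s),\qquad t\ge s\ge1. \tag{2}$$

With $g(t,i)=w(t,i)R(t)^{-1}\varphi(i)$, it follows that

$$\tilde\vartheta(t)=w(t,1)R(t)^{-1}P(0)^{-1}\tilde\vartheta(0)+\sum_{i=1}^tg(t,i)v(i). \tag{3}$$

The first term is bounded, because $w(t,1)R(t)^{-1}\le P(0)$. Finally, define

$$S(t)=\sum_{i=1}^tw(t,i)^2X(i),\qquad C(t)=R(t)^{-1}S(t)R(t)^{-1}.$$

For the same reason, $C(t)-\sum_ig(t,i)g(t,i)'$ is a bounded positive semidefinite matrix. If $\mu(\cdot)$ is deterministic, the sum in (3) is Gaussian given $\varphi(\cdot)$. In that case, therefore,

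$$\sup_tE\|\tilde\vartheta(t)\|^q<\infty\iff\sup_tE\|C(t)\|^{q/2}<\infty. \tag{4}$$

### B. The Comparison Theorem

The key observation is that the determinant of $C(t)$ is monotone in the forgetting factor.

*Lemma 1:* For any sequence $\varphi(\cdot)$, $\det C(t)$ is a nonincreasing function of each $\mu(j)\in(0,1)$.

*Proof:* Fix $j<t$. Write $R=R_-+R_+$ and $S=S_-+S_+$, where the minus sign collects the terms with $i\le j$. Then $R_-$ is proportional to $\mu(j)$ and $S_-$ to $\mu(j)^2$, while $R_+$ and $S_+$ do not depend on $\mu(j)$. Hence

$$\frac{\partial\log\det C}{\partial\log\mu(j)}=2\psi(S_-,S_+)-2\psi(R_-,R_+),$$

where

$$\psi(A,B)=\operatorname{tr}[(A+B)^{-1}A]=n-\operatorname{tr}[(A+B)^{-1}B].$$

These two expressions show that, for $A>0$ and $B\ge0$, $\psi$ is nonincreasing in $B$ and nondecreasing in $A$. The weights increase with $i$, so $c=w(t,j+1)$ satisfies $S_-\le cR_-$ and $S_+\ge cR_+$. Thus $\psi(S_-,S_+)\le\psi(cR_-,cR_+)=\psi(R_-,R_+)$. □

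*Theorem 1:* Let $\varphi(\cdot)$ be admissible and bounded. Let $\mu(\cdot)$ be any random sequence satisfying (1d), with arbitrary dependence on $\varphi(\cdot)$ and $v(\cdot)$. Then

$$q^*[\mu(\cdot)]\ge\frac{q^*[\mu_0]}{n}. \tag{5}$$

*Proof:* A bar denotes quantities computed with the constant factor $\mu_0$, and the argument $t$ is omitted. Note that $R\ge\bar R$. Choose $L$ with $\|X(i)\|\le L$ for all $i$, and let $N$ be the least positive integer such that

$$\frac{L\mu_1^N}{1-\mu_1}\|\bar R^{-1}\|\le\frac12. \tag{6}$$

The variable $N$ depends on $\varphi(\cdot)$ only. By Lemma 3 of the Appendix, each of its moments is bounded in $t$.

Let $R_N$ be the part of $R$ formed by the terms with $t-i<N$. Take a unit vector $u$ and put $x=R^{-1}u$. By (6), $\|(R-R_N)x\|\le1/2$. The Schwarz inequality then yields

$$\frac14\le\|R_Nx\|^2\le N\sum_iw(t,i)^2\|X(i)x\|^2\le NL\,x'Sx=NL\,u'Cu.$$

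So every eigenvalue of $C$ is at least $1/(4NL)$. Applying Lemma 1 to each sample path, we obtain

$$\|C\|\le(4NL)^{n-1}\det C\le(4NL)^{n-1}\det\bar C\le(4NL)^{n-1}\|\bar C\|^n.$$

Now $\|g(t,i)\|^2\le\|C\|$ for every $i$, and (6) gives $\|g(t,i)\|\lesssim\mu_1^{t-i-N}$. Therefore (3) implies

$$\|\tilde\vartheta(t)\|\lesssim\big(1+\|\bar C\|^{n/2}\big)N^{(n-1)/2}(1+Z),\qquad Z=\sum_{i=1}^t\min\{1,\mu_1^{t-i-N}\}|v(i)|. \tag{7}$$

By Minkowski's inequality, $E[Z^k\mid\varphi(\cdot)]\lesssim N^k$ for every $k\ge1$. Thus each moment of $Z$ is bounded in $t$ as well.

If $0<q_0<q^*[\mu_0]$, then $E\|\bar C\|^{q_0/2}$ is bounded by (4). Hölder's inequality in (7) now bounds $E\|\tilde\vartheta(t)\|^q$ for every $q<q_0/n$. □

## III. Sharpness of the Comparison

Upper bounds will be derived from the total gain $\Gamma(t)=\sum_i\|g(t,i)\|$. For a constant factor and bounded $\varphi(\cdot)$, (2) and (3) give

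$$E\|\tilde\vartheta(t)\|^q\lesssim1+E\Gamma(t)^q,\qquad\|\Phi(t,s)\|\lesssim1+\Gamma(t). \tag{8}$$

Lower bounds will be derived from $K(t)$. For all rules considered below, $v(t)$ is independent of the pair $\big(K(t),F(t)\tilde\vartheta(t-1)\big)$. Since $v(t)$ is symmetric,

$$E\|\tilde\vartheta(t)\|^q\gtrsim E\|K(t)\|^q. \tag{9}$$

### A. Observation Vectors Built From Words

Let $e_1,\dots,e_n$ be the coordinate vectors, and let $0^G$ denote a run of $G$ zero vectors.

*Definition 3:* A *word* $W$ is a finite sequence of $|W|$ vectors, called *letters*, with entries in $[-1,1]$. If a letter $x$ has more than one nonzero entry, we require that, for each $k$ with $x_k\ne0$, one of the four preceding letters be a multiple of $e_k$ of norm at least $|x_k|$. □

Take a probability $\pi$ on a countable set of words, and $p\in(0,1)$. Divide the integers into *cycles* by a stationary renewal process in which a cycle has length $n+l$ with probability $(1-p)p^l$, $l\ge0$. The mean length is $T=n+p/(1-p)$. Independently, assign to the cycles independent words with law $\pi$.

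Along each cycle, $\varphi(\cdot)$ reads the *header* $e_1,\dots,e_n$, then the assigned word, then zeros. The reading stops when the cycle ends, even if the word is unfinished.

Let $\mathcal E(W,t)$ be the event that the cycle containing $t$ carries the word $W$ and reads its last letter at time $t$. For fixed $t$ these events are disjoint, and

$$\Pr\mathcal E(W,t)=\pi(W)p^{|W|}/T. \tag{10}$$

Given $t\ge1$, let $t_0\le t$ be the last time at which a header was completed; possibly $t_0\le0$. The word assigned to that cycle is the *current word*, and it has law $\pi$. The vectors read in $(t_0,t]$ form an initial segment of this word padded with zeros, possibly followed by an incomplete header. For a constant factor $\mu$, put

$$u_0=\mu^{t-\max\{t_0,1\}},\qquad\Psi=\sum_{i=t_0+1}^t\mu^{t-i}\varphi(i)\varphi(i)',$$

$$d_k=u_0+\Psi_{kk},\qquad h_k=u_0+\sum_{i=t_0+1}^t\mu^{t-i}|\varphi_k(i)|.$$

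*Lemma 2:* The process $\varphi(\cdot)$ is stationary, bounded and admissible. For each constant factor $\mu\in(0,1)$,

$$\|R(t)-\Psi\|\lesssim u_0,\qquad\det R(t)\gtrsim d_1\cdots d_n,\qquad\Gamma(t)\lesssim\sum_kh_k\|R(t)^{-1}e_k\|. \tag{11}$$

*Proof:* Stationarity and boundedness are clear, and the headers give $E[\varphi(t)\varphi(t)']\ge I/T$.

The word of the cycle containing $t$ and the position of $t$ in that cycle form a Markov chain, which determines $\varphi(t)$. From any state, with probability at least $p^{n-1}(1-p)$, the next cycle starts exactly $n$ steps later, with a fresh word. This is Doeblin's condition, and it gives $\rho_m\le[1-p^{n-1}(1-p)]^{\lfloor m/n\rfloor}$. Hence $\varphi(\cdot)$ is admissible.

If $t_0\ge1$, then $R(t)=\Psi+u_0R(t_0)$ and $R(t_0)\asymp I$. The lower bound on $R(t_0)$ comes from the header if $t_0\ge n$, and from $P(0)^{-1}$ otherwise. If $t_0\le0$, then $R(t)$ is obtained from $\Psi$ by deleting the terms with $i\le0$, whose total norm is $\lesssim u_0$, and adding $u_0P(0)^{-1}$. In both cases $\|R(t)-\Psi\|\lesssim u_0$ and $R(t)\gtrsim u_0I$. Consequently $R(t)\gtrsim u_0I+\Psi$.

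By Definition 3, the multiples of $e_k$ supply at least a fixed fraction of $\Psi_{kk}$. Hence $R(t)\gtrsim\operatorname{diag}(d_k)$, which proves the determinant bound. The last bound follows by expanding each $\varphi(i)$ in coordinates. □

### B. An Alternating Forgetting Factor

*Theorem 2:* Let $n\ge2$, $0<\mu_0<\mu_1<1$ and $0<q<\bar q$. Set

$$\kappa=1+(n-1)\log_2\big[1+(\mu_0\mu_1)^{3/2}\big].$$

There is a stationary, bounded, admissible process $\varphi(\cdot)$ with the following properties.

1) For every constant factor $\mu\in(0,1)$, $\sup_tE\|\tilde\vartheta(t)\|^q<\infty$. Moreover, there are $\beta>0$ and $\nu\in(0,1)$, depending on $\mu$, such that $E\|\Phi(t,s)\|^q\le\beta\nu^{t-s}$ for all $t\ge s\ge1$.

2) If $\mu(t)$ alternates between $\mu_0$ and $\mu_1$, then both $E\|\tilde\vartheta(t)\|^{\bar q/\kappa}$ and $E\|F(t)\|^{\bar q/(\kappa-1)}$ tend to infinity exponentially fast.

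*Proof:* For $m\ge1$, put $\eta=2^{-m}$ and define the coefficients $\xi_i$ by

$$A(z)=\Big(\frac{1-z}2\Big)^m=\sum_{i=0}^m\xi_iz^i.$$

Then $\sum_i|\xi_i|=1$, and $|A(z)|\le\eta$ on $[0,1]$. A constant factor will evaluate $A$ in $[0,1]$, whereas the alternating factor will also evaluate it at a negative point.

For $j=2,\dots,n$, let the block $B_j$ consist of the triples

$$e_{j-1},\quad\eta e_j,\quad e_{j-1}+\eta\xi_ie_j$$

in the order $i=m,m-1,\dots,0$. Let $G$ be the least integer with $\mu_1^G\le\eta^{2n+1}$, and define

$$W_m=\big(0^G,\,B_n,\,0^G,\,B_{n-1},\,\dots,\,0^G,\,B_2,\,0^G,\,\eta e_1\big).$$

We have $|W_m|\le c_0m$, where $c_0$ depends only on $n$ and $\mu_1$. Fix $\hat q\in(q,\bar q)$, and take $\pi(W_m)$ proportional to $2^{-m\hat q}$. Choose $p<1$ so that

$$p^{c_0}2^{\bar q-\hat q}>1. \tag{12}$$

*Constant factors.* We claim that $\Gamma(t)\lesssim1/\eta$ whenever the current word is $W_m$.

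The matrix $\Psi$ is tridiagonal, and $\Psi_{j-1,j}$ comes from $B_j$ alone. Let $u_j$ be the weight $\mu^{t-i}$ of the time $i>t_0$ at which a triple of $B_j$ was last completed, with $u_j=0$ if there is none. Then

$$d_{j-1}\gtrsim u_0+u_j,\qquad d_j\gtrsim u_0+\eta^2u_j,\qquad|\Psi_{j-1,j}|\le\eta u_j.$$

If $B_j$ has been read completely, the last estimate improves to

$$|\Psi_{j-1,j}|=\eta u_j|A(\mu^3)|\le\eta^2u_j\lesssim\min\{d_{j-1},d_j\}.$$

Also $\eta h_k\lesssim d_k$ for all $k$. Indeed, each entry $\eta\xi_i$ is dominated by the entry $\eta$ just before it, and all other nonzero entries equal $1$ or $\eta$.

Let $M=\operatorname{diag}(d_k)^{-1}R(t)$, so that $\det M\gtrsim1$ by (11). Fix $k$ and append to $M$ the column $(\eta h_k/d_k)e_k$. We show that all $n\times n$ minors of the resulting array are bounded.

If no block is partly read, all entries of the array are bounded. Otherwise exactly one block $B_j$ is partly read, and all entries except possibly $M_{j,j-1}$ are bounded. Put

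$$\delta=\frac{u_0+\eta u_j}{u_0+u_j}\ge\eta.$$

The part of the word following $B_j$ has not been read. Hence $h_{j-1}=d_{j-1}$, and $\Psi_{j-1,j}$ is the only possible nonzero off-diagonal entry in row $j-1$ of $\Psi$. Thus every entry of the array in row $j-1$ and outside column $j-1$ is $\lesssim\delta$ in modulus. On the other hand, by the Schwarz inequality,

$$|M_{j,j-1}|\lesssim\frac{u_0+\eta u_j}{u_0+\eta^2u_j}\le\frac1\delta.$$

Any term of a minor that contains $M_{j,j-1}$ also contains an entry of row $j-1$ outside column $j-1$. All minors are therefore bounded.

Cramer's rule now gives $\eta h_k\|R(t)^{-1}e_k\|\lesssim1$, and the claim follows from (11). Consequently, $\sup_tE\Gamma(t)^{q'}<\infty$ for every $q'\in(0,\hat q)$. By (8), this proves the first assertion in 1).

For the second, let $\tau(t)$ be as in Lemma 3. By (2), $\|\Phi(t,s)\|\lesssim\mu^{(t-s)/2}$ when $\tau(t)\le(t-s)/2$. The complementary event has probability exponentially small in $t-s$. On that event, use (8) and Hölder's inequality with $q<q'<\hat q$.

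*The alternating factor.* Suppose that $\mathcal E(W_m,t)$ occurs, with $m$ large and $t\ge n+|W_m|$. Let $t_j$ be the last time of $B_j$, and now put $u_j=w(t,t_j)$ and $u_1=1$. Then

$$R(t)=\eta^2e_1e_1'+\sum_{j=2}^nu_jQ_j+R_{\rm old},$$

where $u_jQ_j$ is the contribution of $B_j$ and $R_{\rm old}$ is that of everything preceding the word. The runs of zeros ensure that

$$u_j\le\eta^{2n+1}u_{j-1},\qquad\|R_{\rm old}\|\lesssim\eta^{2n+1}u_n. \tag{13}$$

The matrix $Q_j$ is bounded and involves only the coordinates $j-1$ and $j$. Moreover,

$$(Q_j)_{jj}\asymp\eta^2,\qquad(Q_j)_{j,j-1}=\eta\sum_{i=0}^m\xi_i\,w(t_j,t_j-3i).$$

Put $z=(\mu_0\mu_1)^{3/2}$. The weight $w(t_j,t_j-3i)$ equals $z^i$ for even $i$ and $\chi z^i$ for odd $i$. Here $\chi=(\mu_0/\mu_1)^{\pm1/2}\ne1$, the sign depending on the parity of $t_j$. The last sum is therefore

$$\frac{1+\chi}2A(z)+\frac{1-\chi}2A(-z),$$

whose modulus is $\asymp\eta(1+z)^m$ for large $m$.

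Divide the first row of $R(t)$ by $\eta^2$, and row $j\ge2$ by $u_j(Q_j)_{jj}$. By (13), the result is $\Lambda+\Delta$, where $\Lambda$ is lower bidiagonal with unit diagonal and

$$|\Lambda_{j,j-1}|\asymp(1+z)^m\le\eta^{-1},\qquad\|\Delta\|\lesssim\eta^{2n-1}.$$

Since $\|\Lambda^{-1}\|\lesssim\eta^{1-n}$, we have $\|(\Lambda+\Delta)^{-1}-\Lambda^{-1}\|\lesssim\eta$. Furthermore, $K(t)=\eta^{-1}(\Lambda+\Delta)^{-1}e_1$ and $|(\Lambda^{-1})_{n1}|=\prod_j|\Lambda_{j,j-1}|$. It follows that

$$\|K(t)\|\gtrsim2^m(1+z)^{m(n-1)}=2^{m\kappa},\qquad\|F(t)\|\ge\eta\|K(t)\|-1\gtrsim2^{m(\kappa-1)}.$$

By (9) and (10), both moments in 2) are $\gtrsim(p^{c_0}2^{\bar q-\hat q})^m$. Take $m=\lfloor(t-n)/c_0\rfloor$ and use (12). □

*Remark 1:* In this example,

$$q^*[\text{alternating}]\le\frac{\bar q}{q\kappa}\,\inf_{0<\mu<1}q^*[\mu].$$

Now $\kappa\to n$ as $\mu_0\to1$, and $\bar q/q$ can be arbitrarily close to 1. Hence the divisor in (5) cannot be replaced by any smaller number depending only on $n$, even if all constant factors are assumed to behave well.

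Also, $\kappa>1$ for every pair $\mu_0<\mu_1$, however close. With $q=2$ and $\bar q=2\kappa$, the mean-square error is bounded for every constant factor and diverges exponentially under alternation. □

*Remark 2:* The statements on $\Phi$ and $F$ do not involve the noise. If $n\ge3$ and $\mu_0\ge3/4$, then $\kappa>2$, so one can take $q=2$ and $\bar q=2(\kappa-1)$. Every constant factor then forgets a parameter jump exponentially in mean square, uniformly in the time of the jump. The alternating algorithm still converges exponentially from time zero on noise-free data, by [1, Theorem 2]. Yet $E\|\Phi(s+1,s)\|^2\to\infty$. That theorem therefore has no version uniform in the starting time. □

## IV. Destabilizing Constant Factors and Prediction Error Forgetting

Let $U$ be the set of constant factors $\mu\in(0,1)$ for which $\sup_tE\|\tilde\vartheta(t)\|^2=\infty$. Recall that a $G_\delta$ set is a countable intersection of open sets.

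*Definition 4:* A *prediction error rule* is a rule $\mu(t)=f(\epsilon(t),r(t))$, where $f$ is a Borel function with values in $[\mu_0,\mu_1]$ and $f(\cdot,0)$ is not almost everywhere constant. □

The rule of [2], clipped to an interval with $\mu_0<\mu_1$, is an example.

*Theorem 3:*

1) For every admissible process, $U$ is a $G_\delta$ set bounded away from 1. If $n=1$ and $\mu\in U$, then $(0,\mu]\subset U$.

2) Let $n=2$, $\bar\mu\in(0,1)$, and let $U_0\subset(0,\bar\mu)$ be any $G_\delta$ set, possibly empty. There is a stationary, bounded, admissible process for which $U=U_0$. For the same process, every prediction error rule with $\mu_1\le\bar\mu$ gives $E\|\tilde\vartheta(t)\|^2\gtrsim t$ for all large $t$.

*Proof:* 1) By Fatou's lemma, $E\|\tilde\vartheta(t)\|^2$ is lower semicontinuous in $\mu$. Hence

$$U=\bigcap_{k\ge1}\bigcup_{t\ge1}\{\mu:E\|\tilde\vartheta(t)\|^2>k\}$$

is a $G_\delta$ set. Since $S(t)\le R(t)$, we have $C(t)\le R(t)^{-1}$. By (4) and Lemma 3, $U$ contains no factor larger than the number $\lambda<1$ of that lemma. The scalar statement follows from (4) and Lemma 1.

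2) Put $\bar\ell=\log(1/\bar\mu)$. For integers $k\ge1$ and $j\ge k\bar\ell$, let $\eta=e^{-j/2}$ and $G=\lceil j/\bar\ell\rceil$. Define

$$W(k,j,\gamma)=\big(0^G,\ e_1,\ \eta e_2,\ e_1+\eta e_2,\ 0,\ e_1-\gamma\eta e_2,\ 0^k,\ \eta^2e_2,\ 0^k,\ \eta^2e_1\big).$$

Each pair $(k,j)$ supplies two words:

- the *balanced* word has $\gamma=e^{-2j/k}$ and multiplicity $\omega=1$;
- the *unbalanced* word has $\gamma=0$ and multiplicity $\omega=\omega_{kj}\le k$, given by Lemma 4 for the set $V=\{\log(1/\mu):\mu\in U_0\}$.

Take

$$p=e^{-\bar\ell/6},\qquad\pi(W)=c\,\omega\,e^{-3j}p^{-|W|}.$$

Since $|W|\le3j/\bar\ell+8$, we have $p^{-|W|}\lesssim e^{j/2}$. The total multiplicity for a given $j$ is $\lesssim j^2$. Hence $c$ can be chosen to make $\pi$ a probability, and

$$\sum_W\pi(W)e^{2j}<\infty,\qquad\Pr\mathcal E(W,t)\asymp\omega e^{-3j}. \tag{14}$$

*Constant factors outside $U_0$.* Let $\mu=e^{-\ell}$, and let the current word be $W(k,j,\gamma)$. From (11) and the formula for a $2\times2$ inverse,

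$$\Gamma(t)\lesssim\frac{h_1}{d_1}\Big(1+\frac{|\Psi_{12}|}{d_2}\Big)+\frac{h_2}{d_2}\Big(1+\frac{|\Psi_{12}|}{d_1}\Big).$$

Inspection of the letters gives $|\Psi_{12}|\le d_1$, $|\Psi_{12}|\lesssim d_2/\eta$ and $h_2\lesssim d_2/\eta^2$. If the last letter has not been read, then $h_1=d_1$, so $\Gamma(t)\lesssim\eta^{-2}$.

Otherwise, let $u$ be the weight of the last letter, and put $x=\mu^k/\eta^2=e^{j-k\ell}$. Then

$$h_1\le d_1+u\eta^2,\qquad d_1\gtrsim u\eta^4(1+x^2),$$

$$d_2\gtrsim u\eta^6x(1+x),\qquad|\Psi_{12}|\le u\eta^5x^2|\mu^2-\gamma|.$$

Thus, in all cases, $\Gamma(t)\lesssim\eta^{-2}+\eta^{-3}|\mu^2-\gamma|e^{-|j-k\ell|}$.

This estimate must be averaged with the probability that the word has actually been completed. The current word equals $W$, with its last letter read at time $t-i$, with probability $\lesssim\pi(W)p^{|W|+i}$. Indeed, $\mathcal E(W,t-i)$ must occur and, if $i\ge1$, the cycle must last at least until time $t-1$. Summing over $i\ge0$ gives a probability $\lesssim\omega e^{-3j}$. The term $\eta^{-2}$ is handled by the first relation in (14). Therefore

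$$E\Gamma(t)^2\lesssim1+\sum_{k,j}\big(e^{-2\ell}-e^{-2j/k}\big)^2e^{-2|j-k\ell|}+\sum_{k,j}\omega_{kj}e^{-2|j-k\ell|}.$$

The first sum is at most $4\sum_kk^{-2}\sum_j(j-k\ell)^2e^{-2|j-k\ell|}$, which is finite. The second is finite for $\ell\notin V$, by Lemma 4. In view of (8), $U\subset U_0$.

*A lower bound on the gain.* Consider any rule with $\mu_1\le\bar\mu$, and suppose that $\mathcal E(W,t)$ occurs with $t\ge|W|+2$. Put

$$\zeta=\mu(t-2k-4)\mu(t-2k-3),\qquad y_1=w(t-k-1,t-2k-2),\qquad y_2=w(t,t-k-1).$$

Assume that

$$y_1\asymp\eta^2,\qquad y_2\lesssim\eta^2,\qquad|\zeta-\gamma|\gtrsim1. \tag{15}$$

Since $\bar\mu^G\le\eta^2$, everything preceding the word contributes $O(y_1y_2\eta^2)$ to $R(t)$. Hence

$$R_{11}\lesssim\eta^4,\qquad R_{22}\lesssim y_1y_2\eta^2,\qquad R_{12}=y_1y_2\big[\eta(\zeta-\gamma)+O(\eta^2)\big].$$

For large $j$, the second component of $K(t)=\eta^2R(t)^{-1}e_1$ then gives

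$$\|K(t)\|^2\ge\Big(\frac{\eta^2R_{12}}{R_{11}R_{22}}\Big)^2\gtrsim e^{3j}. \tag{16}$$

*Constant factors in $U_0$.* Here $\ell\in V$ and $\ell>\bar\ell$. By Lemma 4, infinitely many unbalanced words have $\omega_{kj}\ge1$ and $|j-k\ell|\le1$. They satisfy (15) with common constants. By (14) and (16), all but finitely many contribute at least a fixed positive amount to $E\|K(t)\|^2$ once $t\ge|W|+2$. The events $\mathcal E(W,t)$ are disjoint, so $E\|K(t)\|^2\to\infty$. By (9), $U_0\subset U$.

*Prediction error rules.* When $\varphi(i)=0$, the factor equals $f_i=f(v(i),0)$. The $f_i$ are independent, identically distributed and nondegenerate. Hence there is $c_1>0$ such that $\Pr(|f_i-x|\ge c_1)\ge c_1$ for every real $x$.

For given $t$ and $k$, define

$$Y_1=\prod_{i=t-2k-1}^{t-k-2}f_i,\qquad Y_2=\prod_{i=t-k}^{t-1}f_i,\qquad\mathcal A_j=\{e^{-j}\le Y_1<e^{1-j},\ Y_2\le Y_1\}.$$

By symmetry, $\sum_j\Pr\mathcal A_j\ge1/2$. Only indices with $k\bar\ell\le j\le k\log(1/\mu_0)+1$ contribute. For a suitable $c_2>0$ and large $t$, the corresponding words satisfy $t\ge|W|+2$ whenever $k\le c_2t$.

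Let $W$ be the balanced word with indices $(k,j)$. On $\mathcal E(W,t)\cap\mathcal A_j$ the first two conditions in (15) hold, because $y_1\asymp Y_1$ and $y_2\asymp Y_2$.

On $\mathcal E(W,t)$ we also have $\zeta=\mu(t-2k-4)f_{t-2k-3}$. Given $\varphi(\cdot)$ and the noise up to time $t-2k-4$, the inequality $|\zeta-\gamma|\ge\mu_0c_1$ therefore has probability at least $c_1$. The event $\mathcal A_j$ involves only later noise samples and is independent of all this.

Thus, for $k$ above a fixed $k_0$, (14) and (16) show that $W$ contributes $\gtrsim\Pr\mathcal A_j$ to $E\|K(t)\|^2$. Summing over $j$ and over $k_0\le k\le c_2t$ gives $E\|K(t)\|^2\gtrsim t$. Inequality (9) completes the proof. □

*Remark 3:* With two parameters there need be no critical forgetting factor. The mean-square error may be unbounded for $\mu=0.95$ and for no other constant. It may also be bounded, within $(0.9,0.99)$, exactly when $\mu$ is rational. With $U_0=\emptyset$, a single process makes every constant factor stable and every prediction error rule with $\mu_1\le\bar\mu$ unstable. □

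## V. Concluding Remarks

The noise-free analysis of [1] treats constant and variable forgetting factors alike. With Gaussian output noise and bounded admissible data, passing from constant to variable factors can divide the moment order by a number arbitrarily close to $n$, and never by more. For two parameters, the hypotheses of [1] constrain the set of destabilizing constants only to be a $G_\delta$ set bounded away from 1.

The examples are built for the purpose and rely on rare episodes of weak excitation. They delimit what the hypotheses imply and do not describe typical data. For a fixed interval $[\mu_0,\mu_1]$ with $\mu_0<\mu_1$, the best divisor in (5) lies between $\kappa$ and $n$, and its exact value is not determined here.

## Appendix

### Two Auxiliary Results

Lemma 3 is a standard blocking estimate, in the spirit of [1] and [6]. Lemma 4 is needed only for Theorem 3.

*Lemma 3:* Let $\varphi(\cdot)$ be admissible. There are $\lambda\in(0,1)$ and random integers $\tau(t)\ge0$, determined by $\varphi(\cdot)$, such that $\Pr(\tau(t)\ge l)\lesssim\lambda^l$ and $\|R(t)^{-1}\|\lesssim\mu_0^{-\tau(t)}$ for every rule satisfying (1d). Neither $\lambda$ nor $\tau(t)$ depends on the rule.

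*Proof:* By [1, Theorem 1], admissibility provides an integer $s$ and $\alpha>0$ such that

$$H_i=\lambda_{\min}\Big[\sum_{k=i+1}^{i+s}\varphi(k)\varphi(k)'\Big]$$

satisfies $EH_i\ge\alpha$ for all $i$. Since $EH_i^2\le s^2b$, the Paley–Zygmund inequality gives $\Pr(H_i\ge\alpha/2)\ge2p_0$, where $p_0=\alpha^2/(8s^2b)$.

Choose $m$ with $\rho_m\le p_0$. By successive conditioning, the probability that $H_i<\alpha/2$ on each of $k$ blocks separated by $m$ steps is at most $(1-p_0)^k$.

Let $c=\min\{\alpha/2,\|P(0)\|^{-1}\}$, and let $\tau(t)\le t-1$ be the least $l$ such that $\sum_{i=t-l}^tX(i)\ge cI$. Then $\Pr(\tau(t)\ge l)\le(1-p_0)^{\lfloor l/(s+m)\rfloor}$ and $R(t)\ge c\mu_0^{\tau(t)}I$. □

*Lemma 4:* Let $V\subset(0,\infty)$ be a $G_\delta$ set. There are integers $0\le\omega_{kj}\le k$, for $k\ge1$ and $j\in\mathbb Z$, with the following properties.

a) If $\ell\in V$, infinitely many pairs $(k,j)$ satisfy $\omega_{kj}\ge1$ and $|j-k\ell|\le1$.

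b) If $\ell\notin V$, then $\sum_{k,j}\omega_{kj}e^{-2|j-k\ell|}<\infty$.

*Proof:* Write $V=\bigcap_{i\ge1}O_i$, with $O_i\subset(0,\infty)$ open and decreasing. The functions $\delta_i(x)=\min\{2^{-i},\operatorname{dist}(x,\mathbb R\setminus O_i)\}$ are 1-Lipschitz. Define

$$J_i=\{(4^h,j):\ h\ge1,\ \ 2^{-h}\le\delta_i(j/4^h)\le5\cdot2^{-h}\},$$

and let $\omega_{kj}$ be the number of sets $J_i$ containing $(k,j)$. Membership in $J_i$ forces $h\ge i$, so $\omega_{kj}\le k$.

If $\ell\in V$, choose for each $i$ the integer $h>i$ with $2\cdot2^{-h}\le\delta_i(\ell)<4\cdot2^{-h}$. Then $(4^h,\lfloor4^h\ell\rfloor)\in J_i$, which proves a).

If $\ell\notin V$, split the sum in b) according to the pairs $(i,h)$ with $i\le h$. Call such a pair exceptional if $2^{-h-1}\le\delta_i(\ell)\le6\cdot2^{-h}$. Each $i$ belongs to at most four exceptional pairs, and $\delta_i(\ell)=0$ for all large $i$. So there are finitely many exceptional pairs, and each contributes a finite amount.

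For any other pair, $(4^h,j)\in J_i$ implies $|j-4^h\ell|\ge2^{h-1}$, so the contribution is $\lesssim e^{-2^h}$. Since $\sum_hhe^{-2^h}<\infty$, b) follows. □
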